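\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{{\rm diag}}

\begin{document}
\title{Single-pass randomized QLP decomposition\\ with dimension-free error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The error bounds of Ren and Bai for the single-pass randomized QLP decomposition grow polynomially with the size of the matrix. We give an algorithm that reads the rows of $A$ once, in any order, keeps $l\ge k$ combinations of them, and returns a rank-$k$ QLP decomposition. For each fixed $p<\infty$, its Schatten $p$-norm error is, with high probability, at most $(1+\eps)(k\sigma_{l+1}^p+\sum_{i>k}\sigma_i^p)^{1/p}$, and all other storage is of lower order. No oversampling is needed. If the singular values decay at any polynomial rate, then the $2$-norm error is $(1+\eps)\sigma_{k+1}$ already for $l=k$. For large matrices, relative error $1+\eps$ in any fixed finite Schatten norm is obtained with $\cO((m+n)k/\eps)$ numbers. A lower bound for all single-pass algorithms shows that the term $k\sigma_{l+1}^p$ is sharp, including its constant, and that this storage is optimal up to the word length when $p\ge2$ and $m\ge n$.
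\end{abstract}

\section{Introduction}
Suppose that $A\in\R^{m\times n}$ is too large to store and can be read only once. We want to approximate it by a matrix of a given rank $k$. Write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $A$, $A_k$ for its rank-$k$ truncated SVD, and $\|A\|_{(p)}=(\sum_i\sigma_i^p)^{1/p}$ for the Schatten $p$-norm. Thus $p=2$ gives the Frobenius norm $\|A\|_F$, and $p=\infty$ gives the $2$-norm $\|A\|_2$. The benchmark is classical.

\begin{thm}\cite{EY,Mirsky}\label{thm:EY}
If $\hat A$ has rank at most $k$, then $\sigma_i(A-\hat A)\ge\sigma_{k+i}$ for all $i$, with equality for $\hat A=A_k$.
\end{thm}

Stewart's QLP decomposition \cite{Stewart} replaces the SVD by two pivoted QR factorizations. Ren and Bai \cite{RB} computed it in one pass from two Gaussian sketches of sizes $l_2>l_1>k$. Their main result \cite[Theorem 4.1]{RB} gives, with high probability, a decomposition of rank $l_1$ with
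\begin{align}
\|A-QLP^T\|_2&\le2\Big(1+\frac{a_1\sqrt m}{c_1\sqrt{l_2}}\Big)\sqrt{\frac{a_1^2n}{c_1^2l_1}+1}\;\sigma_{k+1},\label{eq:RB2}\\
\|A-QLP^T\|_F&\le\Big(1+\frac{a_1\sqrt m}{c_1\sqrt{l_2}}\Big)\Big(\frac{k\sigma_1^2\sigma_{k+1}^2\mathcal C_\Delta^2}{\sigma_{k+1}^2\mathcal C_\Delta^2+\sigma_1^2}+\sum_{i>k}\sigma_i^2\Big)^{1/2}.\label{eq:RBF}
\end{align}
Here $a_1,c_1$ are constants and $\mathcal C_\Delta$ grows like $\sqrt n$. Their second algorithm takes one pass when $A$ arrives row by row. It removes the factor containing $m$ but keeps the dependence on $n$ \cite[Theorem 4.5]{RB}.

Sharper results are known. For the two-sided sketch, Frobenius bounds without dimensional factors were proved in \cite{CW,TYUC} and sharpened by Epperly and Webber \cite{EW}. For row streams, Frequent Directions \cite{FD} keeps $l$ rows and finds a subspace whose squared Frobenius error is within a factor $1+k/(l-k)$ of optimal. The $2$-norm bounds of these methods contain the Frobenius norm of the tail divided by about $\sqrt l$, where $l$ is the sketch size. So does the bound for the recent sketch-power iteration of Chang and Yang \cite{CY}. This term can be as large as $\sqrt{n/l}\,\sigma_{k+1}$, and the Gaussian range finder does incur such an error \cite{WC}.

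For $2<p<\infty$, relative error in the Schatten $p$-norm has been obtained with sketches of about $n^{1-2/p}$ rows \cite{LW}, which occupy about $n^{2-2/p}$ numbers, or with many passes \cite{BCW}. Price and Xun \cite{PX} and Kacham and Woodruff \cite{KW} avoid the Frobenius tail in one pass. They recover only the leading right singular vector, and for arbitrary row order they assume a polylogarithmic ratio $\sigma_1/\sigma_2$.

We remove the dimensional factors. Fix $2\le p<\infty$, $0<\eps\le1$ and $l\ge k$. Our algorithm reads the rows once, in any order, and with probability at least $1-\Delta$ returns a decomposition of rank $k$ with
\begin{align}
\|A-QLP^T\|_2&\le(1+\eps)\sigma_{k+1}+\eps\Big(\frac1l\sum_{i>l}\sigma_i^p\Big)^{1/p},\label{eq:intro2}\\
\|A-QLP^T\|_{(\nu)}&\le(1+\eps)\Big(k\sigma_{l+1}^\nu+\sum_{i>k}\sigma_i^\nu\Big)^{1/\nu}\qquad(1\le\nu\le p).\label{eq:introp}
\end{align}
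During the pass it stores
\[
(m+n)l+\cO(m+n)+nl\Big(\frac ln\Big)^{2/p}\Big(\frac1\eps\log\frac{m+n}{\Delta}\Big)^{\cO(p)}
\]
numbers. The last term is $o(nl)$ once $n/l$ exceeds a power of the last bracket, with exponent depending only on $p$.

For $\nu=2$ and $l=k$, the bound \eqref{eq:introp} has the form of \eqref{eq:RBF}, with the prefactor reduced to $1+\eps$ and the first summand to $k\sigma_{k+1}^2$. For $l=k+\lceil k/(p\eps)\rceil$ it gives relative error $1+3\eps$ in the Schatten $p$-norm. To our knowledge, this is the first such single-pass guarantee for $p>2$ with storage linear in $m+n$. Another choice of parameters replaces the factor in \eqref{eq:RB2} by a polylogarithmic one for every spectrum, with $\cO((m+n)k)$ storage. All these results follow from one estimate for each singular value of the error (Theorem \ref{thm:main}). Like the second algorithm of \cite{RB}, our method needs whole rows and does not accept arbitrary linear updates.

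The method resembles an incremental SVD: after each row it discards one of $l+1$ directions. The direction is chosen with regard to what has already been discarded. A summary of a compressed copy of the stream is enough to make this choice.

Section 2 collects the tools we use, and Section 3 describes the algorithm and its cost. Section 4 contains the error analysis, Section 5 the lower bound, and Section 6 the conclusions.

\section{Preliminaries}
We write $\sigma_i(Z)$ for the singular values of $Z$, extended by zeros, and $\lambda_i(M)$ for the eigenvalues of a symmetric matrix $M$, both in decreasing order. The symbol $\sigma_i$ alone means $\sigma_i(A)$. The semidefinite order is $\preceq$, and $\cP_Y$ is the orthogonal projector onto the range of a matrix $Y$, or onto a subspace $Y$. The rows of $A$ are $a_1^T,\dots,a_m^T$, and $A_{1:t}$ consists of the first $t$ of them. Arithmetic is exact. Given a failure probability $0<\Delta<1$, we set
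\[
\Lambda=\big\lceil\log_2\big(40(m+n)/\Delta\big)\big\rceil .
\]

\subsection{Random matrices}
\begin{lem}\cite[Theorem 10.8]{HMT}\label{lem:HMT}
Let $Z$ have $m$ rows, let $w\ge4$, and let $G$ be a standard Gaussian matrix with $2w$ columns. With probability at least $1-7e^{-w}$,
\[
\|(I-\cP_{ZG})Z\|_2\le26\,\sigma_{w+1}(Z)+11\Big(\frac1w\sum_{i>w}\sigma_i^2(Z)\Big)^{1/2}\le37\sqrt m\,\sigma_{w+1}(Z).
\]
\end{lem}
This is the cited theorem with target rank and oversampling both equal to $w$, and with $t=e$, $u=\sqrt{2w}$. If $2w$ exceeds a dimension of $Z$, the left side vanishes almost surely.

\begin{lem}[Matrix Bernstein inequality \cite{Tropp12}]\label{lem:bern}
Let $M_j$ be independent symmetric $m\times m$ random matrices with $\E M_j=0$, $\|M_j\|_2\le a$ and $\|\sum_j\E M_j^2\|_2\le v$. Then for $\gamma>0$,
\[
\mathbb P\Big(\Big\|\sum_jM_j\Big\|_2\ge\gamma\Big)\le2m\exp\Big(-\frac{\gamma^2/2}{v+a\gamma/3}\Big).
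\]
\end{lem}

\begin{defi}[cf.\ \cite{Tropp11}]\label{def:srht}
Let $n'$ be the power of two with $n\le n'<2n$, and let $H$ consist of the first $n$ rows of the orthogonal Walsh--Hadamard matrix of order $n'$. Let $D$ be an $n\times n$ diagonal matrix of independent random signs. A \emph{randomized Hadamard sketch} $\Pi\in\R^{n\times d}$ consists of $d$ columns of $\sqrt{n'/d}\,DH$, drawn uniformly with replacement.
\end{defi}
Such a sketch occupies $\cO(n+d)$ numbers and is applied to a row in $\cO(n\log n+d)$ operations.

\subsection{The QLP decomposition and two inequalities}
For $B\in\R^{k\times n}$ with $k\le n$, we write $[\widehat Q,L,P]={\rm QLP}(B)$ for the economy-size decomposition $B=\widehat QLP^T$ of \cite{Stewart}. Here $\widehat Q\in\R^{k\times k}$ is orthogonal, $L\in\R^{k\times k}$ is lower triangular, and $P\in\R^{n\times k}$ has orthonormal columns. It costs $\cO(nk^2)$ operations.

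\begin{lem}[Horn {\cite[Theorem 3.3.4]{HJ}}]\label{lem:horn}
For all matrices $Y,Z$ of compatible sizes and all $w\ge1$, we have $\prod_{i\le w}\sigma_i(YZ)\le\prod_{i\le w}\sigma_i(Y)\sigma_i(Z)$.
\end{lem}

\begin{lem}[A.~A.~Markov; see \cite{BE}]\label{lem:markov}
A real polynomial $g$ of degree at most $q$ satisfies $|g'(0)|\le(2q^2/h)\max_{[0,h]}|g|$ for every $h>0$.
\end{lem}

\section{Steered single-pass randomized QLP decomposition}
We first describe two subroutines and then combine them.

\subsection{A truncation rule}
In the next lemma, $S^TS$ stands for the Gram matrix of the data, $C$ for the rows being kept, and $S^TS-C^TC$ for what has been discarded. The case $i=1$ is a form of known results on $2$-norm approximation by indefinite factorization; see van der Veen \cite{vdV}, who uses it for updating with quadratic storage, and Sou and Rantzer \cite{SR}. We need one choice that works for every $i$.

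\begin{lem}\label{lem:trunc}
Let $S$ have $d$ columns, let $C\in\R^{h\times d}$, and let $1\le k\le h$. There is $U\in\R^{h\times k}$ with orthonormal columns such that
\begin{equation}\label{eq:trunc}
\lambda_i(S^TS-C^TUU^TC)\le\max\big\{\sigma_{k+i}^2(S),\ \lambda_1(S^TS-C^TC)\big\},\qquad1\le i\le d.
\end{equation}
\end{lem}

\begin{proof}
Choose $\alpha\ge0$ and $F\in\R^{d\times d}$ with $F^TF=S^TS-C^TC+\alpha I$. Put
\[
Z=\begin{bmatrix}C\\F\end{bmatrix},\qquad\beta=\|F\|_2^2=\lambda_1(S^TS-C^TC)+\alpha .
\]
Let $g_1\ge\dots\ge g_{h+d}$ be the eigenvalues of $ZZ^T$, with orthonormal eigenvectors $u_a$. Since $Z^TZ=S^TS+\alpha I$, we have $g_a\le\sigma_a^2(S)+\alpha$ for all $a$. Let $j$ be the number of $g_a$ that exceed $\beta$. For $y\in\R^{h+d}$ define
\[
y_+=\big(\sqrt{g_a-\beta}\;u_a^Ty\big)_{a\le j},\qquad y_-=\big(\sqrt{\beta-g_a}\;u_a^Ty\big)_{a>j}.
\]
Then
\begin{equation}\label{eq:form}
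\|Z^Ty\|_2^2-\beta\|y\|_2^2=\|y_+\|_2^2-\|y_-\|_2^2 .
\end{equation}
The left side is nonpositive on $\mathcal N=\{0\}\oplus\R^d$. Hence $y_-\mapsto y_+$, for $y\in\mathcal N$, is a well-defined linear contraction. Extend it by zero on the orthogonal complement of its domain, and call the result $K$.

Let $\mathcal S_0$ be the set of $y$ for which $y_+$ and $Ky_-$ agree in their first $\min\{j,k\}$ coordinates. This subspace contains $\mathcal N$ and has codimension at most $k$. As $\mathcal N$ has codimension $h\ge k$, there is a subspace $\mathcal S$ of codimension exactly $k$ with $\mathcal N\subseteq\mathcal S\subseteq\mathcal S_0$. Its orthogonal complement has an orthonormal basis of the form $\left[\begin{smallmatrix}U\\0\end{smallmatrix}\right]$, and this defines $U$.

Let $y\in\mathcal S$ be orthogonal to $u_{k+1},\dots,u_{k+i-1}$. The first $\min\{j,k\}$ coordinates of $y_+$ have norm at most $\|Ky_-\|_2\le\|y_-\|_2$. So \eqref{eq:form} gives
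\[
\|Z^Ty\|_2^2-\beta\|y\|_2^2\le\sum_{k+i\le a\le j}(g_a-\beta)(u_a^Ty)^2\le\max\{g_{k+i}-\beta,0\}\,\|y\|_2^2 .
\]
By the Courant--Fischer theorem, $\sigma_i^2(\cP_{\mathcal S}Z)\le\max\{g_{k+i},\beta\}$. Finally, $Z^T\cP_{\mathcal S}Z=S^TS+\alpha I-C^TUU^TC$. Subtracting $\alpha$ proves \eqref{eq:trunc}.
\end{proof}

We denote this construction by $U={\rm TRUNC}(S,C,k)$. Only the range of $U$ matters. The construction may be carried out in an orthonormal basis of the sum of the row spaces of $S$ and $C$, because the omitted eigenvalues are zero and the right side of \eqref{eq:trunc} is nonnegative. If $S$ and $C$ have $\rho$ rows in total, it then takes $\cO(d\rho^2)$ operations and $\cO(d\rho)$ storage.

\subsection{A summary of the Gram matrix}
The rule above needs a matrix $S$. Let $X\in\R^{m\times d}$ arrive by rows $x_t^T$, and fix an integer $r\ge1$. We build $S$ from a chain of identical filters of width $2w$, where $w=(88\Lambda)^2r$.

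A \emph{filter} receives the rows $z_t^T$ of an input $Z\in\R^{m\times d}$ together with the rows $y_t^T$ of a sample $Y\in\R^{m\times2w}$. It stores an upper triangular $R\in\R^{2w\times2w}$ and a matrix $K\in\R^{2w\times d}$, both initially zero. At time $t$ it applies Givens rotations
\begin{equation}\label{eq:givens}
\begin{bmatrix}R&K\\y_t^T&z_t^T\end{bmatrix}\longmapsto\begin{bmatrix}R_{\rm new}&K_{\rm new}\\0&e_t^T\end{bmatrix}
\end{equation}
and emits $e_t^T$. This is the standard QR update of recursive least squares \cite{GK}.

A power sample $(ZZ^T)^qG$ cannot be formed in one pass, so we use a triangular substitute. Let $\cT(M)$ be the strictly lower triangular part of $M$ plus half of its diagonal. If $G$ has rows $g_t^T$, then row $t$ of $\cT(ZZ^T)G$ is
\begin{equation}\label{eq:causal}
z_t^T\Big(\sum_{i<t}z_ig_i^T+\tfrac12z_tg_t^T\Big).
\end{equation}
Thus row $t$ of $\cT(ZZ^T)^qG$ is available at time $t$ from $q$ running sums of size $d\times2w$. The rows of $G$ are drawn when needed and are not stored.

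\begin{algorithm}[ht]
\caption{Summary of the Gram matrix}\label{alg:gram}
{\bf Input:} the rows of $X\in\R^{m\times d}$, integers $r$ and $\Lambda$.\\
{\bf Output:} after each row $t$, a matrix $S_t$ with $\cO(r\Lambda^3)$ rows and $d$ columns.
\begin{algorithmic}[1]
\State Run filters $0,1,\dots,2\Lambda$ simultaneously. Filter $j$ has input $Z_j$ and emits the rows of $Z_{j+1}$, where $Z_0=X$.
\State Use the samples $Y_0=Z_0G_0$ and $Y_j=\cT(Z_jZ_j^T)^\Lambda G_j$ for $j\ge1$. The $G_j$ are independent standard Gaussian matrices with $2w$ columns.
\State Let $S_t$ be the stack of the matrices $K$ of all filters after row $t$.
\end{algorithmic}
\end{algorithm}

For $d\ge r\Lambda$, Algorithm \ref{alg:gram} needs $\cO(dr\Lambda^4)$ storage and the same number of operations per row.

\subsection{The single-pass algorithm}
We run Algorithm \ref{alg:gram} on the compressed stream $X=A\Pi$ and use it to steer the truncation of the full rows.

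\begin{algorithm}[ht]
\caption{Steered single-pass randomized QLP decomposition}\label{alg:main}
{\bf Input:} the rows of $A\in\R^{m\times n}$, integers $1\le k\le l\le r\le s$ with $l<\min\{m,n\}$, $0<\eps\le1$, $0<\Delta<1$.\\
{\bf Output:} $Q\in\R^{m\times k}$ and $P\in\R^{n\times k}$ with orthonormal columns, and lower triangular $L\in\R^{k\times k}$.
\begin{algorithmic}[1]
\State Set $d=\lceil216\,s\Lambda^2/\eps^2\rceil$ and draw a randomized Hadamard sketch $\Pi\in\R^{n\times d}$.
\State As each row arrives, pass $x_t^T=a_t^T\Pi$ to Algorithm \ref{alg:gram} and obtain $S_t$.
\State After $l$ rows, set $B_l=A_{1:l}$ and $C_l=X_{1:l}$.
\State For $t>l$, set $\widetilde C=\left[\begin{smallmatrix}C_{t-1}\\x_t^T\end{smallmatrix}\right]$ and $U_t={\rm TRUNC}(S_t,\widetilde C,l)$. Update $C_t=U_t^T\widetilde C$ and $B_t=U_t^T\left[\begin{smallmatrix}B_{t-1}\\a_t^T\end{smallmatrix}\right]$, and store $U_t$.
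\State After the pass, set $U={\rm TRUNC}(S_m,C_m,k)$, $B=U^TB_m$ and $V=V_mU$, where $V_l=I_l$ and $V_t=\diag(V_{t-1},1)U_t$.
\State Compute $[\widehat Q,L,P]={\rm QLP}(B)$ and $Q=V\widehat Q$.
\end{algorithmic}
\end{algorithm}

The costs of Algorithm \ref{alg:main} are as follows.
\begin{itemize}
\item Steps 1--3 take $\cO(n\log n+dr\Lambda^4)$ operations per row.
\item In Step 4, take $U_t\in\R^{(l+1)\times l}$ to be the first $l$ columns of a Householder reflector. It then occupies $l+1$ numbers, and the step takes $\cO(nl+dr^2\Lambda^6)$ operations per row.
\item Steps 5--6 take one more call of TRUNC and $\cO((m+n)lk)$ operations, if $V$ is formed by applying the reflectors to $U$ in reverse order. They use $\cO((m+n)k)$ additional storage.
\end{itemize}
The storage during the pass is therefore
\begin{equation}\label{eq:storage}
(m+n)l+\cO(m+n)+\cO\big(rs\Lambda^6/\eps^2\big).
\end{equation}

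\section{Error analysis}
We begin with three lemmas. The first shows that powers of the triangular matrix $\cT(ZZ^T)$ control $Z$. It is an inequality of Landau--Kolmogorov type for a contraction semigroup, in the spirit of \cite{KR}.

\begin{lem}\label{lem:kolm}
Let $T=\cT(ZZ^T)$, let $q\ge2$ be an integer, and let $\cP$ be an orthogonal projector. Then
\[
\|(I-\cP)Z\|_2^2\le22\,q\,\|(I-\cP)T^q\|_2^{1/q}.
\]
\end{lem}

\begin{proof}
Take a unit vector $y$ with $\cP y=0$ and any $b>\|(I-\cP)T^q\|_2$. Since $T+T^T=ZZ^T\succeq0$, we have $\|e^{-tT}\|_2\le1$ for $t\ge0$. So $f(t)=y^Te^{-tT}y$ satisfies
\[
|f(t)|\le1,\qquad|f^{(q)}(t)|\le\|y^TT^q\|_2\le b,\qquad f'(0)=-\tfrac12\|Z^Ty\|_2^2 .
\]
Let $g$ be the Taylor polynomial of $f$ at $0$ of degree $q-1$, and put $h=(q!/b)^{1/q}\ge q/(eb^{1/q})$. On $[0,h]$ we have $|f-g|\le bh^q/q!=1$, and hence $|g|\le2$. Lemma \ref{lem:markov} gives $|f'(0)|=|g'(0)|\le4q^2/h\le4eq\,b^{1/q}$. Since $8e<22$, the claim follows.
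\end{proof}

The second lemma analyzes Algorithm \ref{alg:gram}. Its proof uses the classical logarithmic bound for triangular truncation \cite{KP}. A related dyadic argument appears in the analysis of Oja's method in \cite{PX}.

\begin{lem}\label{lem:gram}
With $S_0=0$, Algorithm \ref{alg:gram} always satisfies
\begin{equation}\label{eq:mono}
S_t^TS_t\preceq S_{t-1}^TS_{t-1}+x_tx_t^T,\qquad1\le t\le m .
\end{equation}
For each fixed $X$, with probability at least $1-\Delta/2$,
\begin{equation}\label{eq:gram}
X^TX\preceq S_m^TS_m+89\Lambda^2\sigma_{r+1}^2(X)\,I .
\end{equation}
\end{lem}

\begin{proof}
The rotations in \eqref{eq:givens} give $K_{\rm new}^TK_{\rm new}+e_te_t^T=K^TK+z_tz_t^T$. Summing over the filters, we get
\[
S_t^TS_t+e_te_t^T=S_{t-1}^TS_{t-1}+x_tx_t^T,
\]
where $e_t^T$ is now the row emitted by the last filter. This proves \eqref{eq:mono} and shows that $X^TX-S_m^TS_m=Z_{2\Lambda+1}^TZ_{2\Lambda+1}$.

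The product of all rotations of filter $j$ is an orthogonal matrix that maps
\[
\begin{bmatrix}0&0\\Y_j&Z_j\end{bmatrix}\quad\text{to}\quad\begin{bmatrix}R&K\\0&Z_{j+1}\end{bmatrix}.
\]
Its trailing $m\times m$ block $W$ satisfies $\|W\|_2\le1$, $WY_j=0$ and $Z_{j+1}=WZ_j$. With $\sigma=\sigma_{r+1}(X)$, it follows that for all $j$,
\begin{equation}\label{eq:filter}
\|Z_{j+1}\|_2\le\|(I-\cP_{Y_j})Z_j\|_2,\qquad\sigma_{r+1}(Z_j)\le\sigma .
\end{equation}

The matrix $Z_j$ is independent of $G_j$. Hence the bound of Lemma \ref{lem:HMT} holds for all filters, except with probability at most $7(2\Lambda+1)e^{-w}\le2^{-\Lambda}\le\Delta/2$. We work on this event. Since $37\sqrt m\le2^\Lambda$ and $w\ge r$, filter $0$ gives $\|Z_1\|_2^2\le4^\Lambda\sigma^2$.

Now let $j\ge1$ and $T=\cT(Z_jZ_j^T)$. Split the eigendecomposition of $Z_jZ_j^T$ after $r$ terms as $M_1+M_2$. Then
\[
\|\cT(M_1)\|_F\le\|M_1\|_F\le\sqrt r\,\|Z_j\|_2^2,\qquad\|M_2\|_2\le\sigma^2 .
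\]
By repeated bisection, the strictly lower part of $M_2$ is a sum of $\lceil\log_2m\rceil$ matrices. Each consists of submatrices of $M_2$ lying in disjoint rows and disjoint columns, and so has norm at most $\sigma^2$. Thus $\|\cT(M_2)\|_2\le(\lceil\log_2m\rceil+\frac12)\sigma^2\le\Lambda\sigma^2$. Lemma \ref{lem:horn}, the arithmetic--geometric mean inequality and Weyl's inequality give
\[
\sigma_w(T^\Lambda)^{1/\Lambda}\le\Big(\prod_{i\le w}\sigma_i(T)\Big)^{1/w}\le\frac1w\sum_{i\le w}\sigma_i(T)\le\sqrt{\frac rw}\,\|Z_j\|_2^2+\Lambda\sigma^2 .
\]
Combining this with \eqref{eq:filter} and Lemmas \ref{lem:kolm} and \ref{lem:HMT}, we obtain
\[
\|Z_{j+1}\|_2^2\le22\Lambda\big(2^\Lambda\sigma_w(T^\Lambda)\big)^{1/\Lambda}\le\tfrac12\|Z_j\|_2^2+44\Lambda^2\sigma^2 .
\]
After $2\Lambda$ such steps, $\|Z_{2\Lambda+1}\|_2^2\le\sigma^2+88\Lambda^2\sigma^2$, which proves \eqref{eq:gram}.
\end{proof}

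The third lemma compares $A$ with its compressed copy. Estimates of this kind are standard \cite{CNW,Tropp11}, and they were applied to Schatten norms in \cite{LW}. We include a proof to fix the constants.

\begin{lem}\label{lem:embed}
In Algorithm \ref{alg:main}, let $X=A\Pi$, $\gamma=\eps/3$ and $\mu=\|A-A_r\|_F^2/s$. With probability at least $1-\Delta/2$,
\begin{equation}\label{eq:embed}
(1-\gamma)AA^T-\gamma\mu I\preceq XX^T\preceq(1+\gamma)AA^T+\gamma\mu I .
\end{equation}
\end{lem}

\begin{proof}
Put $M=(AA^T+\mu I)^{1/2}$ and $Z=M^\dagger A$. Then $A=MZ$, $\|Z\|_2\le1$ and $\|Z\|_F^2\le r+s\le2s$. It suffices to show that $\|Z\Pi\Pi^TZ^T-ZZ^T\|_2\le\gamma$.

Let $z_i^T$ be row $i$ of $Z$. By Hoeffding's inequality, $n'(ZDH)_{ij}^2>4\Lambda\|z_i\|_2^2$ has probability at most $2e^{-2\Lambda}$. So, except with probability $4mne^{-2\Lambda}\le\Delta/4$, every column of $\sqrt{n'}ZDH$ has squared norm at most $\kappa=8s\Lambda$. Fix such a $D$.

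A uniformly random column $y$ of $\sqrt{n'}ZDH$ has $\E yy^T=ZZ^T$ and $\E(yy^T)^2\preceq\kappa I$. The matrix $Z\Pi\Pi^TZ^T$ is the average of $d$ independent copies of $yy^T$. Lemma \ref{lem:bern} with $a=v=\kappa/d$ bounds the remaining failure probability by
\[
2m\exp\big(-\gamma^2d/(3\kappa)\big)\le2me^{-\Lambda}\le\Delta/4. \qedhere
\]
\end{proof}

\subsection{Matrix approximation error analysis}
Our main theorem bounds every singular value of the error. By Theorem \ref{thm:EY}, the first $l-k+1$ of them are optimal up to $\eps$ and an additive term $\eta$. That term depends only on the part of the spectrum beyond $r$.

\begin{thm}\label{thm:main}
Let $A\in\R^{m\times n}$, let $Q,L,P$ be computed by Algorithm \ref{alg:main}, and put
\[
\eta=14\Lambda\Big(\sigma_{r+1}^2+\frac1s\sum_{i>r}\sigma_i^2\Big)^{1/2}.
\]
Then $QLP^T=QQ^TA$, and hence $\sigma_i(A-QLP^T)\le\sigma_i$ for all $i$. Moreover, with probability at least $1-\Delta$,
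\begin{equation}\label{eq:main}
\sigma_i(A-QLP^T)\le\Big(1+\frac\eps2\Big)\max\{\sigma_{k+i},\sigma_{l+1}\}+\eta\qquad\text{for all }1\le i\le l .
\end{equation}
\end{thm}

\begin{proof}
By induction, $V_t$ has orthonormal columns, $B_t=V_t^TA_{1:t}$ and $C_t=V_t^TX_{1:t}$. Hence $QLP^T=VB=VV^TA=QQ^TA$.

Summing \eqref{eq:mono} gives $S_t^TS_t\preceq X^TX$, so $\sigma_i(S_t)\le\sigma_i(X)$ for all $i$ and $t$. We claim that
\begin{equation}\label{eq:inv}
\lambda_1(S_t^TS_t-C_t^TC_t)\le\sigma_{l+1}^2(X),\qquad l\le t\le m .
\end{equation}
For $t=l$ the left side is nonpositive by \eqref{eq:mono}. For $t>l$, we have $\widetilde C^T\widetilde C=C_{t-1}^TC_{t-1}+x_tx_t^T$, so \eqref{eq:mono} implies
\[
S_t^TS_t-\widetilde C^T\widetilde C\preceq S_{t-1}^TS_{t-1}-C_{t-1}^TC_{t-1}.
\]
Lemma \ref{lem:trunc} with $i=1$ then yields
\[
\lambda_1(S_t^TS_t-C_t^TC_t)\le\max\big\{\sigma_{l+1}^2(S_t),\ \lambda_1(S_{t-1}^TS_{t-1}-C_{t-1}^TC_{t-1})\big\}.
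\]
This proves \eqref{eq:inv}. In particular, the errors of successive truncations do not add up.

The Gaussian matrices are independent of $\Pi$, so \eqref{eq:gram} and \eqref{eq:embed} hold together with probability at least $1-\Delta$. Assume that they do. Fix $i\le l$, and put $j=\min\{k+i,l+1\}$ and $\cP=I-VV^T$. We have $X^T\cP X=X^TX-C_m^TUU^TC_m$. By \eqref{eq:gram}, Lemma \ref{lem:trunc} for Step 5, and \eqref{eq:inv},
\begin{equation}\label{eq:pilot}
\sigma_i^2(\cP X)\le\sigma_j^2(X)+89\Lambda^2\sigma_{r+1}^2(X).
\end{equation}

It remains to return from $X$ to $A$. The semidefinite inequalities \eqref{eq:embed} may be multiplied on both sides by any projector, even one that depends on $\Pi$. They give
\[
(1-\gamma)\sigma_i^2(\cP A)\le\sigma_i^2(\cP X)+\gamma\mu,\qquad\sigma_a^2(X)\le(1+\gamma)\sigma_a^2+\gamma\mu\quad\text{for all }a .
\]
Since $\gamma=\eps/3\le1/3$, we have $\frac{1+\gamma}{1-\gamma}\le1+\eps\le2$ and $\frac\gamma{1-\gamma}\le\frac12$. Therefore \eqref{eq:pilot} implies
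\[
\sigma_i^2(\cP A)\le(1+\eps)\sigma_j^2+178\Lambda^2\sigma_{r+1}^2+(1+45\Lambda^2)\mu\le(1+\eps)\sigma_j^2+\eta^2 .
\]
Taking square roots proves \eqref{eq:main}.
\end{proof}

The parameters $r$ and $s$ enter the storage \eqref{eq:storage} only through their product, with no factor $m$ or $n$. We can therefore make $\eta$ negligible at little cost.

\begin{thm}\label{thm:schatten}
Let $2\le p<\infty$ and $\theta=40\Lambda/\eps$. Run Algorithm \ref{alg:main} with
\[
r=2l+\lceil l\theta^p\rceil,\qquad s=\max\big\{r,\ \lceil\theta^2n^{1-2/p}l^{2/p}\rceil\big\}.
\]
The storage during the pass is
\begin{equation}\label{eq:storage2}
(m+n)l+\cO(m+n)+\cO\big(nl\,(l/n)^{2/p}\theta^{2p+6}\big).
\end{equation}
With probability at least $1-\Delta$, the following hold for all $1\le\nu\le p$:
\begin{align}
\|A-QLP^T\|_2&\le\Big(1+\frac\eps2\Big)\sigma_{k+1}+\frac\eps2\Big(\frac1l\sum_{i>l}\sigma_i^\nu\Big)^{1/\nu},\label{eq:spec}\\
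\|A-QLP^T\|_{(\nu)}&\le(1+\eps)\Big(k\sigma_{l+1}^\nu+\sum_{i>k}\sigma_i^\nu\Big)^{1/\nu}\notag\\
&\le(1+\eps)\Big(1+\frac k{l+1-k}\Big)^{1/\nu}\|A-A_k\|_{(\nu)} .\label{eq:sch}
\end{align}
\end{thm}

\begin{proof}
We have $r\le2l\theta^p$. Since $l\le n^{1-2/p}l^{2/p}$, also $s\le2\theta^pn(l/n)^{2/p}$. Together with $\Lambda^6/\eps^2\le\theta^6$, this turns \eqref{eq:storage} into \eqref{eq:storage2}.

Define $\psi=(\frac1l\sum_{i>2l}\sigma_i^p)^{1/p}$ and $\phi=(\frac1l\sum_{i>l}\sigma_i^\nu)^{1/\nu}$. From $(r-2l)\sigma_{r+1}^p\le l\psi^p$ we get $\sigma_{r+1}\le\psi/\theta$. By H\"older's inequality,
\[
\sum_{i>r}\sigma_i^2\le n^{1-2/p}l^{2/p}\psi^2\le s\psi^2/\theta^2 .
\]
Hence $\eta\le14\sqrt2\,\Lambda\psi/\theta\le\eps\psi/2$. Next, $\sigma_{2l}\le\phi$, so
\[
l\psi^p\le\phi^{p-\nu}\sum_{i>2l}\sigma_i^\nu\le l\phi^p .
\]
Thus $\eta\le\eps\phi/2$, and \eqref{eq:spec} is the case $i=1$ of \eqref{eq:main}.

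Let $\tau_i=\max\{\sigma_{k+i},\sigma_{l+1}\}$ for $i\le l$, and $\tau_i=\sigma_i$ for $i>l$. This sequence consists of $\sigma_{k+1},\sigma_{k+2},\dots$ and $k$ extra copies of $\sigma_{l+1}$. Theorem \ref{thm:main} and Minkowski's inequality give
\[
\|A-QLP^T\|_{(\nu)}\le(1+\eps/2)\|\tau\|_{\ell_\nu}+l^{1/\nu}\eta\le(1+\eps)\|\tau\|_{\ell_\nu},
\]
because $l^{1/\nu}\phi\le\|\tau\|_{\ell_\nu}$. The last inequality in \eqref{eq:sch} follows from $(l+1-k)\sigma_{l+1}^\nu\le\sum_{i>k}\sigma_i^\nu$.
\end{proof}

\begin{cor}\label{cor:cases}
Each of the following holds with probability at least $1-\Delta$.
\begin{enumerate}
\item[(a)] In Theorem \ref{thm:schatten}, take $l=k+\lceil k/(p\eps)\rceil$. Then
\[
\|A-QLP^T\|_{(p)}\le(1+3\eps)\|A-A_k\|_{(p)} .
\]
If $n\ge l\theta^{p(p+3)}$, the storage is $\cO\big((m+n)k(1+\frac1{p\eps})\big)$, with an absolute constant.
\item[(b)] Suppose that $\sigma_i\le(2k/i)^a\sigma_{k+1}$ for all $i>2k$, where $a>0$. In Theorem \ref{thm:schatten}, take $l=k$ and $p=\max\{2,2/a\}$. Then
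\[
\|A-QLP^T\|_2\le(1+2\eps)\sigma_{k+1}.
\]
If $n\ge k\theta^{p(p+3)}$, the storage is $\cO((m+n)k)$.
\item[(c)] Let $A$ be arbitrary and $n\ge k\Lambda^6$. In Theorem \ref{thm:main}, take $l=r=k$, $\eps=1$ and $s=\lceil n/\Lambda^6\rceil$. Then the storage is $\cO((m+n)k)$ and $\|A-QLP^T\|_2\le15\Lambda^4\sigma_{k+1}$.
\end{enumerate}
\end{cor}

\begin{proof}
The storage claims follow from \eqref{eq:storage2} and \eqref{eq:storage}. For (a), the factor in \eqref{eq:sch} is at most $(1+\eps)(1+p\eps)^{1/p}\le(1+\eps)^2\le1+3\eps$. For (b), since $ap\ge2$,
\[
\frac1k\sum_{i>k}\sigma_i^p\le\sigma_{k+1}^p\Big(1+\frac1k\sum_{i>2k}\frac{4k^2}{i^2}\Big)\le3\sigma_{k+1}^p,
\]
and we apply \eqref{eq:spec} with $\nu=p$. For (c), use \eqref{eq:main} with $\eta\le14\Lambda\sqrt{1+\Lambda^6}\,\sigma_{k+1}$ and $\Lambda\ge6$.
\end{proof}

\begin{rem}
Consider $\sigma_i=i^{-a}$ with a fixed $0<a<1/2$ and $m=n$. With $\cO(nk)$ storage, a bound containing $\|A-A_k\|_F/\sqrt k$ exceeds $\sigma_{k+1}$ by a factor of order $(n/k)^{1/2-a}$. For fixed $k$ and large $n$, Corollary \ref{cor:cases}(b) gives the factor $1+2\eps$.
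\end{rem}

\begin{rem}
Let $p,\eps,l,\Delta$ be fixed, and let $m$ be at most polynomial in $n$. With the parameters of Theorem \ref{thm:schatten} we have $dr^2\Lambda^6=o(n)$. The whole computation then takes $\cO(mn(l+\log n))$ operations.
\end{rem}

\subsection{Singular value approximation error analysis}
\begin{cor}
On the event of Theorem \ref{thm:main}, for $1\le j\le k$,
\[
\sigma_j^2-\big((1+\eps/2)\sigma_{k+1}+\eta\big)^2\le\sigma_j^2(L)\le\sigma_j^2 .
\]
\end{cor}

\begin{proof}
With $E=(I-QQ^T)A$, we have $A^TA=PL^TLP^T+E^TE$. Apply Weyl's inequality and \eqref{eq:main} with $i=1$.
\end{proof}

\section{A lower bound}
We now show that the term $k\sigma_{l+1}^\nu$ in \eqref{eq:sch} cannot be reduced. A \emph{single-pass algorithm with $b$ bits} reads the rows in order and carries a state of $b$ bits from each row to the next. It may use unlimited computation and a free supply of random bits. Its output $\hat A$ has rank at most $k$ and is determined by the final state and the random bits. The construction below, in which late large rows select columns that the algorithm had to remember, follows the idea of the Frobenius lower bound of Clarkson and Woodruff \cite{CW}.

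\begin{thm}\label{thm:lower}
Let $r=hk$ with an integer $h\ge2$, and let $n\ge r$, $m\ge5r$ and $b\ge r$. For every single-pass algorithm with $b$ bits, there is $A\in\R^{m\times n}$ of rank $r$ with $\sigma_{k+1}=\dots=\sigma_r=1$ such that, with probability at least $3/4$,
\begin{equation}\label{eq:lower}
\|A-\hat A\|_{(p)}^p\ge\sum_{i>k}\sigma_i^p+k\Big(1-\frac{40pb}{mr}\Big)\qquad\text{for all }2\le p<\infty .
\end{equation}
\end{thm}

\begin{proof}
Only $r$ columns of $A$ will be nonzero. Deleting the other columns from $A$ and $\hat A$ cannot increase the error, so we may assume that $n=r$. By averaging, it suffices to treat a deterministic algorithm and a random $A$.

Put $m'=m-k$, so that $m'\ge0.9m$ and $m'\ge4r$. Let $G\in\R^{m'\times r}$ be standard Gaussian, with polar decomposition $G=N\Gamma$. The matrix $N$ has orthonormal columns and is independent of $\Gamma=(G^TG)^{1/2}$. By rotational invariance, $\E\Gamma=cI$. Gordon's bound \cite{DS} gives
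\[
c\ge\E\sigma_r(G)\ge\sqrt{m'}-\sqrt r\ge\sqrt{m'}/2,\qquad\text{and}\qquad\E[G\mid N]=cN .
\]
Partition $I_r=[J_1,\dots,J_h]$ into blocks of $k$ columns. Choose $j$ uniformly from $\{1,\dots,h\}$, independently of $G$, and set
\[
A=\begin{bmatrix}N\\\omega J_j^T\end{bmatrix},\qquad\omega=mr^{3/2}.
\]
Since $A^TA=I+\omega^2J_jJ_j^T$, the singular values are as stated.

Let $\zeta$ be the state after the rows of $N$. The output depends only on $(\zeta,j)$. Write the first $m'$ rows of $\hat AJ_j$ as a scalar multiple of a matrix $Y_{\zeta,j}$ with $\|Y_{\zeta,j}\|_F=1$. Put $\xi_{\zeta,j}={\rm tr}(Y_{\zeta,j}^TNJ_j)$. Minimizing over the scalar gives
\begin{equation}\label{eq:low1}
\|(A-\hat A)J_j\|_F^2\ge k-\xi_{\zeta,j}^2 .
\end{equation}
For each fixed value $z$ of the state, the variables ${\rm tr}(Y_{z,i}^TGJ_i)$, $1\le i\le h$, are independent standard normal. Their conditional means given $N$ are $c\,\xi_{z,i}$. By Jensen's inequality,
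\[
\E\exp\Big(\frac{c^2}4\sum_i\xi_{z,i}^2\Big)\le2^{h/2}.
\]
Summing over the at most $2^b$ states and using Jensen's inequality again, we get
\[
\E\max_z\sum_i\xi_{z,i}^2\le\frac{4\ln2}{c^2}\Big(b+\frac h2\Big)\le\frac{19b}m .
\]
As $j$ is independent of $(N,\zeta)$, it follows that $\E\xi_{\zeta,j}^2\le19kb/(mr)$. So $\xi_{\zeta,j}^2\le76kb/(mr)$ with probability at least $3/4$.

On this event we claim that
\begin{equation}\label{eq:lowF}
\|A-\hat A\|_F^2\ge r-\frac{80kb}{mr}.
\end{equation}
We may assume that $\|A-\hat A\|_F^2\le r$. Let $\cP$ be an orthogonal projector of rank $k$ with $\hat A\cP=\hat A$. Then
\[
\omega\|J_j^T(I-\cP)\|_2\le\|A(I-\cP)\|_2=\|(A-\hat A)(I-\cP)\|_2\le\sqrt r .
\]
The projectors $\cP$ and $J_jJ_j^T$ have equal rank, so $\|\cP-J_jJ_j^T\|_2=\|J_j^T(I-\cP)\|_2\le\sqrt r/\omega$. With Theorem \ref{thm:EY}, this gives
\[
\|(A-\hat A)(I-J_jJ_j^T)\|_F\ge\|A(I-\cP)\|_F-r/\omega\ge\sqrt{r-k}-r/\omega .
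\]
The square of the left side is therefore at least $r-k-2/m$. Adding \eqref{eq:low1} and using $b\ge r$ proves \eqref{eq:lowF}.

Finally, $x^p\ge1+\frac p2(x^2-1)$ for $x\ge0$ and $p\ge2$. Summing over the $r$ singular values of $A-\hat A$ gives $\|A-\hat A\|_{(p)}^p\ge r-40pkb/(mr)$. This is \eqref{eq:lower}, since $\sum_{i>k}\sigma_i^p=r-k$.
\end{proof}

\begin{rem}
Fix $p$ and $k\le l$, and let $m=n\to\infty$. Suppose that $b$ is $n$ times a power of $\log n$, and let $r$ be of the order of a larger power of $\log n$. By \eqref{eq:lower}, the $p$th power of the error exceeds the optimum by at least $(1-o(1))k\sigma_{l+1}^p$. On the same matrices, Theorem \ref{thm:main} with this $r$, $s=r$ and $\eps=1/\Lambda$ has $\eta=0$ and uses $\cO(nl)$ numbers. It bounds the excess by $(1+o(1))k\sigma_{l+1}^p$. The two bounds thus agree, including the constant.
\end{rem}

\begin{cor}\label{cor:lower}
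Let $p\ge2$, $0<p\eps\le1/8$, $n\ge k/(p\eps)$ and $m\ge\max\{80p,\,2k/(p\eps)\}$. Suppose that a single-pass algorithm achieves $\|A-\hat A\|_{(p)}\le(1+\eps)\|A-A_k\|_{(p)}$ with probability greater than $1/4$ for every $A\in\R^{m\times n}$. Then it uses at least $mk/(640p^2\eps)$ bits.
\end{cor}

\begin{proof}
Take $h=\lfloor1/(4p\eps)\rfloor\ge\max\{2,1/(8p\eps)\}$ and $r=hk$. Suppose that $b\le mr/(80p)$. Since $m\ge80p$, we may pad the state so that also $b\ge r$. The excess in \eqref{eq:lower} is then at least $k/2$. The assumed guarantee allows an excess of only $((1+\eps)^p-1)(r-k)<2p\eps r\le k/2$, a contradiction. Hence $b>mr/(80p)\ge mk/(640p^2\eps)$.
\end{proof}

\section{Conclusions}
We have given a single-pass randomized QLP decomposition whose error bounds in the finite Schatten norms contain no factor depending on the size of the matrix. Its leading storage is that of $l$ rows and $l$ columns, and $l=k$ is allowed. The excess term $k\sigma_{l+1}^p$ is sharp. For fixed $p\ge2$ and large $m\ge n$, the storage for relative error $1+\eps$ is optimal up to the word length.

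Some limitations remain. In the $2$-norm we obtain relative error only under a decay assumption, and the logarithmic power in Corollary \ref{cor:cases}(c) has not been optimized. Corollaries \ref{cor:cases}(a) and \ref{cor:lower} differ by a factor of order $p$. The upper bounds count real numbers in exact arithmetic, whereas the lower bound counts bits, and we have not analyzed rounding. The constants in the auxiliary storage are large, so the gain in storage is asymptotic, and we report no numerical experiments.

\end{document}
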